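\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{a4wide}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\Fv}{\mathcal{F}}
\newcommand{\Tv}{\mathcal{T}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\nt}{\mathord{\sim}}
\DeclareMathOperator{\lfp}{lfp}

\begin{document}

\title{The Least Infinite-Valued Model of a Formula-Based Logic Program
Is an Alternating Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For a definite logic program, the existence of a least Herbrand model is an
immediate consequence of Tarski's fixed point theorem. Rondogiannis and Wadge
obtained least models for normal programs by passing to infinitely many truth
values, and L\"udecke extended their result to formula-based programs, whose rule
bodies are arbitrary first-order formulas. We give a short proof of L\"udecke's
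theorem from two applications of Tarski's theorem to the pointwise ordering of
interpretations. The key fact is that over these truth values the
Gelfond--Lifschitz operator of every formula-based program is a contraction. Its
alternating fixed point is therefore a fixed point, and this is the least model.
The proof needs no transfinite recursion, no cardinality argument and no form of
the Axiom of Choice.
\keywords{Logic programming, negation-as-failure, infinite-valued logics,
alternating fixed point, stable models}
\end{abstract}

\section{Introduction}
The models of a definite logic program are the pre-fixed points of a monotonic
operator, and so there is a least one. Negation destroys this monotonicity, and a
normal program may have several minimal models. Rondogiannis and Wadge \cite{RW}
recovered a least model by using the truth values
\[
\Fv_0<\Fv_1<\dots<\Fv_\alpha<\dots<0<\dots<\Tv_\alpha<\dots<\Tv_1<\Tv_0 ,
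\]
where $\alpha$ runs through the countable ordinals. Negation exchanges $\Fv$ and
$\Tv$ and raises the index by one. Two interpretations are compared at the first
index at which they differ, which gives an ordering $\sqsubseteq_\infty$ that does
not depend on the program. L\"udecke \cite{Lue} then admitted arbitrary first-order
formulas as rule bodies. His main theorem says that every such
\emph{formula-based} program $P$ has a $\sqsubseteq_\infty$-least model. This model
is also the least fixed point of the immediate consequence operator $T_P$.

In both papers the model is built by two nested recursions. The outer one runs
through the indices, and the inner one iterates $T_P$ until the values of the
current index have settled. In \cite{Lue} the inner recursion has length
$\aleph_1$, and its analysis rests on two extension theorems and on the regularity
of $\aleph_1$. Later work made the argument abstract. \'Esik and Rondogiannis
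\cite{ER} carry out the two recursions in any complete lattice with a suitable
family of preorderings. \'Esik \cite{Esik} reproves their fixed point theorem by
means of inverse limits, and Charalambidis, Chatziagapis and Rondogiannis
\cite{CCR} simplify and extend the theory in the setting of lexicographic lattice
structures. A proof of L\"udecke's theorem along these lines has three parts: the
proof of the abstract fixed point theorem, a verification that the interpretations
form a structure of the required kind, and an induction on formulas showing that
$T_P$ is monotonic at each index.

In this paper we keep one induction on formulas and dispense with the other two
parts. We take all fixed points in the \emph{pointwise} ordering $\le$, and we
need no lattice-theoretic property of $\sqsubseteq_\infty$. Let $\Gamma_P(J)$ be
the pointwise least model of $P$ when the negative occurrences of atoms are read
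from a fixed interpretation $J$. The operator $\Gamma_P$ reverses $\le$, so its
square has a fixed point $M_P$. Since negation raises indices, $\Gamma_P$ is also
a contraction: if two interpretations agree below the index $\alpha$, then their
images agree at $\alpha$ as well. Used once, this shows that $\Gamma_P(M_P)=M_P$.
Used a second time, it shows that $M_P$ is the least model. The argument ends with
Theorem~\ref{main} and is self-contained. Afterwards we check, again without using
any result of \cite{Lue}, that $M_P$ is the interpretation constructed there.

The tools are borrowed. Freezing the negative information is the idea of Gelfond
and Lifschitz \cite{GL}, and squaring the resulting operator is Van Gelder's
alternating fixed point \cite{VG}. The many-valued form with two arguments goes
back to Fitting \cite{Fit93} and is basic to approximation fixpoint theory
\cite{DMT}. Contractions were applied to logic programs in \cite{Fit94}, and they
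yield unique stable models for restricted classes of programs in \cite{Hit,MO}.
Forcing the two halves of an alternating pair to coincide is familiar from the
theory of mixed monotone operators \cite{GuoL}. Our downward rounding of truth
values is, at successor indices, the slice operation of \cite{ER}. What appears to
be new is that over the truth values above $\Gamma_P$ is a contraction for
\emph{every} formula-based program, and that the least model theorem follows
directly from this.

\section{Infinite-Valued Interpretations and Models}
The notions in Definitions \ref{defprog}--\ref{deford} are those of \cite{Lue}. We
fix a first-order language with finitely many predicate symbols, function symbols
and constants, including at least one constant. Formulas are built from atoms,
$\top$ and $\bot$ by means of $\neg,\wedge,\vee,\forall,\exists$. We write $H_U$
for the set of ground terms and $H_B$ for the set of ground atoms. We do not count
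$\top$ and $\bot$ as atoms.

\begin{definition}\label{defprog}\upshape
A \emph{(formula-based) program} $P$ is a finite set of rules $A\leftarrow\phi$,
with $A$ an atom and $\phi$ any formula. The set $P_G$ consists of the rules that
arise from those of $P$ by substituting ground terms for all free variables.
\end{definition}

\begin{definition}\upshape
Let $W$ be the chain displayed in the introduction, with $\alpha\in\aleph_1$. The
values $\Fv_\alpha$ and $\Tv_\alpha$ have \emph{degree} $\alpha$, and $0$ has
degree $\infty$. We put $\nt\Fv_\alpha:=\Tv_{\alpha+1}$,
$\nt\Tv_\alpha:=\Fv_{\alpha+1}$ and $\nt0:=0$. An \emph{interpretation} is a map
$I:H_B\to W$. Relations and operations on $W$ are applied to interpretations
pointwise.
\end{definition}

Every subset of $W$ has a supremum. If it contains some $\Tv_\alpha$, take the one
of least degree. Otherwise take its least upper bound in the well-ordered set
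$[\Fv_0,0]$. Infima exist by symmetry. Hence the interpretations form a complete
lattice under $\le$.

\begin{definition}\label{defsem}\upshape
The value of a closed formula under $I$ is given by $\sem{A}^I=I(A)$ for
$A\in H_B$, by $\sem{\top}^I=\Tv_0$ and $\sem{\bot}^I=\Fv_0$, and by
\begin{align*}
\sem{\phi\wedge\psi}^I&=\inf\{\sem{\phi}^I,\sem{\psi}^I\}, &
\sem{\forall x\,\phi}^I&=\inf\{\sem{\phi[u/x]}^I;\ u\in H_U\},\\
\sem{\phi\vee\psi}^I&=\sup\{\sem{\phi}^I,\sem{\psi}^I\}, &
\sem{\exists x\,\phi}^I&=\sup\{\sem{\phi[u/x]}^I;\ u\in H_U\},\\
\sem{\neg\phi}^I&=\nt\sem{\phi}^I.
\end{align*}
We put $T_P(I)(A):=\sup\{\sem{\phi}^I;\ A\leftarrow\phi\in P_G\}$. We call $I$ a
\emph{model} of $P$ if $\sem{\phi}^I\le I(A)$ for all $A\leftarrow\phi\in P_G$,
that is, if $T_P(I)\le I$.
\end{definition}

Substitution takes the place of the variable assignments of \cite{Lue}. This makes
no difference, because the universe consists of the ground terms.

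\begin{definition}\label{deford}\upshape
Let $\alpha\in\aleph_1$ and $I\Vert w:=\{A\in H_B;\ I(A)=w\}$.
\begin{enumerate}
\item $I=_\alpha J$ means that $I\Vert w=J\Vert w$ for all $w$ of degree at most
$\alpha$, and $I=_{<\alpha}J$ means the same for all $w$ of degree less than
$\alpha$.
\item $I\sqsubseteq_\alpha J$ means that $I=_{<\alpha}J$,
$J\Vert\Fv_\alpha\subseteq I\Vert\Fv_\alpha$ and
$I\Vert\Tv_\alpha\subseteq J\Vert\Tv_\alpha$.
\item $I\sqsubseteq_\infty J$ means that $I=J$, or that $I\sqsubseteq_\alpha J$ and
$I\ne_\alpha J$ for some $\alpha\in\aleph_1$.
\end{enumerate}
\end{definition}

Of two distinct truth values at least one is not $0$. So if $I\ne J$, there is a
least $\alpha\in\aleph_1$ with $I\ne_\alpha J$, and $I=_{<\alpha}J$ holds for it.
We call this $\alpha$ the \emph{first difference} of $I$ and $J$.

It is convenient to express these relations through a coarsening of $\le$.

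\begin{definition}\upshape
For $\alpha\in\aleph_1$ let $W_\alpha:=[\Fv_\alpha,\Tv_\alpha]$ be the set of values
of degree at least $\alpha$. We write $v\le_\alpha w$ if $v\le w$ or
$v,w\in W_\alpha$. The \emph{roundings} of $w$ are
$\lfloor w\rfloor_\alpha:=\Fv_\alpha$ and $\lceil w\rceil_\alpha:=\Tv_\alpha$ if
$w\in W_\alpha$, and $\lfloor w\rfloor_\alpha:=\lceil w\rceil_\alpha:=w$ otherwise.
\end{definition}

Thus $\le_\alpha$ is the preordering that results from shrinking the interval
$W_\alpha$ to a point. It becomes finer as $\alpha$ grows, and $\le$ is the
intersection of all the relations $\le_{\alpha+1}$. Both roundings are monotonic,
and
\begin{align}
v\le_\alpha w\ &\Leftrightarrow\ v\le\lceil w\rceil_\alpha
  \ \Leftrightarrow\ \lfloor v\rfloor_\alpha\le w,\label{round}\\
I=_{<\alpha}J\ &\Leftrightarrow\ I\le_\alpha J\le_\alpha I,\label{agree}\\
I\sqsubseteq_\alpha J\ &\Leftrightarrow\ I\le_{\alpha+1}J\le_\alpha I.\label{lex}
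\end{align}
The first two lines restate the definitions. In (\ref{lex}) both sides imply
$I=_{<\alpha}J$, so only atoms with both values in $W_\alpha$ matter. On
$W_\alpha$ the preordering $\le_{\alpha+1}$ has the three classes
$\{\Fv_\alpha\}<W_{\alpha+1}<\{\Tv_\alpha\}$. Hence $I\le_{\alpha+1}J$ amounts to
the two inclusions in the definition of $\sqsubseteq_\alpha$.

\begin{lemma}\label{values}
Let $\alpha\in\aleph_1$.
\begin{enumerate}
\item If $v_i\le_\alpha w_i$ for all $i$ in some index set, then
$\sup_i v_i\le_\alpha\sup_i w_i$ and $\inf_i v_i\le_\alpha\inf_i w_i$.
\item If $v\le_\alpha w$, then $\nt w\le_{\alpha+1}\nt v$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.:} By (\ref{round}), every $j$ satisfies
$v_j\le\lceil w_j\rceil_\alpha\le\lceil\sup_i w_i\rceil_\alpha$ and
$\lfloor\inf_i v_i\rfloor_\alpha\le\lfloor v_j\rfloor_\alpha\le w_j$. Take the
supremum, respectively the infimum, over $j$ and apply (\ref{round}) again.\\
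\textit{2.:} The map $\nt$ reverses $\le$ and sends $W_\alpha$ into
$W_{\alpha+1}$.\qed
\end{proof}

\section{The Two-Place Consequence Operator}
We now read the positive occurrences of atoms from one interpretation and the
negative occurrences from another.

\begin{definition}\upshape
For interpretations $I,J$ and closed $\phi$, the value $\sem{\phi}^{I,J}$ is defined
by the clauses of Definition~\ref{defsem}, with
\[
\sem{A}^{I,J}:=I(A)\qquad\text{and}\qquad
\sem{\neg\phi}^{I,J}:=\nt\sem{\phi}^{J,I}
\]
as the clauses for atoms and negation. We put
$T_P(I,J)(A):=\sup\{\sem{\phi}^{I,J};\ A\leftarrow\phi\in P_G\}$.
\end{definition}

For $I=J$ these are the original clauses, so $T_P(I,I)=T_P(I)$. The next lemma says
that $T_P$ gains one degree of precision in its second argument.

\begin{lemma}\label{gain}
Let $P$ be a program and $\alpha\in\aleph_1$. If $I\le_{\alpha+1}I'$ and
$J'\le_\alpha J$, then
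\[
T_P(I,J)\le_{\alpha+1}T_P(I',J')\qquad\text{and}\qquad
T_P(J',I')\le_\alpha T_P(J,I).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{values}.1 it suffices to prove, for every closed $\phi$, that
\[
\text{(a)}\quad\sem{\phi}^{I,J}\le_{\alpha+1}\sem{\phi}^{I',J'}
\qquad\text{and}\qquad
\text{(b)}\quad\sem{\phi}^{J',I'}\le_\alpha\sem{\phi}^{J,I}.
\]
We use induction on the number of connectives and quantifiers in $\phi$.\\
\textit{Case 1:} $\phi$ is an atom, $\top$ or $\bot$. For an atom, (a) and (b) are
the hypotheses. The values of $\top$ and $\bot$ are constant.\\
\textit{Case 2:} $\phi$ is formed by $\wedge$, $\vee$, $\forall$ or $\exists$. Apply
Lemma~\ref{values}.1.\\
\textit{Case 3:} $\phi=\neg\psi$. Lemma~\ref{values}.2 turns (b) for $\psi$ into (a)
for $\phi$. It turns (a) for $\psi$ into
$\sem{\phi}^{J',I'}\le_{\alpha+2}\sem{\phi}^{J,I}$, which implies (b) for
$\phi$.\qed
\end{proof}

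Taking $J'=J$ and letting $\alpha$ vary, we see that $I\mapsto T_P(I,J)$ is
monotonic with respect to $\le$.

\section{Construction of the Least Model}
The only fixed point theorem we need is the following one.

\begin{lemma}[Tarski \cite{Tar}]\label{tarski}
If $f$ is a monotonic map from a complete lattice to itself, then
$\lfp f:=\inf\{x;\ f(x)\le x\}$ is a fixed point of $f$.
\end{lemma}
\begin{proof}
Let $m:=\lfp f$. Whenever $f(x)\le x$ we have $f(m)\le f(x)\le x$, so $f(m)\le m$.
Then $f(f(m))\le f(m)$, and therefore $m\le f(m)$.\qed
\end{proof}

\begin{definition}\upshape
For a program $P$ and an interpretation $J$ let
$\Gamma_P(J):=\lfp\bigl(I\mapsto T_P(I,J)\bigr)$, taken with respect to $\le$.
\end{definition}

In other words,
\begin{equation}\label{gamma}
T_P(\Gamma_P(J),J)=\Gamma_P(J),\qquad\text{and}\qquad
T_P(K,J)\le K\ \Rightarrow\ \Gamma_P(J)\le K .
\end{equation}

\begin{lemma}[Contraction Lemma]\label{contr}
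Let $P$ be a program and $\alpha\in\aleph_1$. If $J'\le_\alpha J$, then
$\Gamma_P(J)\le_{\alpha+1}\Gamma_P(J')$.
\end{lemma}
\begin{proof}
Put $I':=\Gamma_P(J')$ and $K:=\lceil I'\rceil_{\alpha+1}$. Then
$K\le_{\alpha+1}I'$, so Lemma~\ref{gain} gives
\[
T_P(K,J)\le_{\alpha+1}T_P(I',J')=I'.
\]
By (\ref{round}) this says that $T_P(K,J)\le K$. Hence $\Gamma_P(J)\le K$ by
(\ref{gamma}), and by (\ref{round}) this is the claim.\qed
\end{proof}

Letting $\alpha$ vary, we see that $\Gamma_P$ reverses $\le$. So
$\Gamma_P\circ\Gamma_P$ is monotonic, and Lemma~\ref{tarski} applies a second time.

\begin{definition}\upshape
For a program $P$ let $M_P:=\lfp(\Gamma_P\circ\Gamma_P)$, taken with respect to
$\le$.
\end{definition}

\section{Properties of $M_P$}
\begin{proposition}\label{fix}
For every program $P$ we have $\Gamma_P(M_P)=M_P$ and $T_P(M_P)=M_P$.
\end{proposition}
\begin{proof}
Put $N:=\Gamma_P(M_P)$, so that $\Gamma_P(N)=M_P$. Suppose that $M_P\ne N$, and let
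$\alpha$ be their first difference. Then $M_P\le_\alpha N\le_\alpha M_P$ by
(\ref{agree}). Since $\Gamma_P$ exchanges $M_P$ and $N$, Lemma~\ref{contr} yields
$M_P\le_{\alpha+1}N\le_{\alpha+1}M_P$. This means $M_P=_\alpha N$, a contradiction.
So $\Gamma_P(M_P)=M_P$, and (\ref{gamma}) gives $T_P(M_P)=T_P(M_P,M_P)=M_P$.\qed
\end{proof}

\begin{theorem}\label{main}
Let $P$ be a formula-based program. Then $M_P$ is a model of $P$, and
$M_P\sqsubseteq_\infty N$ for every model $N$ of $P$.
\end{theorem}
\begin{proof}
By Proposition~\ref{fix}, $M_P$ is a model. Let $N$ be any model. Then
$T_P(N,N)\le N$, so $\Gamma_P(N)\le N$ by (\ref{gamma}). If $N\le_\alpha M_P$, then
Proposition~\ref{fix} and Lemma~\ref{contr} give
\[
M_P=\Gamma_P(M_P)\le_{\alpha+1}\Gamma_P(N)\le N .
\]
In view of (\ref{agree}) and (\ref{lex}) we have shown that
\begin{equation}\label{level}
M_P=_{<\alpha}N\ \Rightarrow\ M_P\sqsubseteq_\alpha N .
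\end{equation}
If $N\ne M_P$, apply (\ref{level}) to the first difference $\alpha$ of $M_P$ and
$N$.\qed
\end{proof}

Every fixed point of $T_P$ is a model, so we also obtain the following.

\begin{corollary}
For every program $P$, the interpretation $M_P$ is the $\sqsubseteq_\infty$-least
fixed point of $T_P$.
\end{corollary}

\begin{example}
Let $P=\{p\leftarrow\neg q,\ q\leftarrow\neg p\}$. Then $\Gamma_P(J)$ maps $p$ to
$\nt J(q)$ and $q$ to $\nt J(p)$, so $\Gamma_P(\Gamma_P(J))=\nt\nt J$. With two
truth values this square would be the identity, and $\Gamma_P$ would exchange its
least and greatest fixed points. Over $W$ the square raises every degree by two, so
its only fixed point is $M_P=\{p\mapsto0,\ q\mapsto0\}$.
\end{example}

\begin{remark}
We have not used the finiteness of $P$ or the countability of the language, and the
only property of $\aleph_1$ we needed is that it is a limit ordinal. No choice was
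involved. So Theorem~\ref{main} holds in ZF, as the last section of \cite{Lue}
expects.
\end{remark}

The proof of the least model theorem is now complete. In \cite{Lue} it is stated
(as Theorems 5 and 6) for one particular interpretation, which we call $M_P^*$. To
recover this wording as well, we show directly that $M^*_P=M_P$. Here we work in
ZFC, as \cite{Lue} does.

We recall the construction. The approximants $M_\alpha$, $\alpha\in\aleph_1$, are
defined by recursion. At stage $\alpha$, let $I_0(A):=M_\gamma(A)$ if this value has
degree $\gamma$ for some $\gamma<\alpha$, and $I_0(A):=\Fv_\alpha$ otherwise. Let
$I_{\beta+1}:=T_P(I_\beta)$. For a limit ordinal $\lambda>0$ let
\[
I_\lambda(A):=\begin{cases}
I_0(A),&\text{if $I_0(A)$ has degree less than $\alpha$,}\\
\Tv_\alpha,&\text{if $I_\beta(A)=\Tv_\alpha$ for some $\beta<\lambda$,}\\
\Fv_\alpha,&\text{if $I_\beta(A)=\Fv_\alpha$ for all $\beta<\lambda$,}\\
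\Fv_{\alpha+1},&\text{otherwise.}
\end{cases}
\]
Then $M_\alpha:=I_{\aleph_1}$, subject to two side conditions that we shall verify:
$M_\zeta=_\zeta M_\gamma$ for $\zeta<\gamma<\alpha$, and
$I_0\sqsubseteq_\alpha T_P(I_0)$. Finally, $\delta_P$ is the least countable ordinal
such that no $M_\gamma$ with $\gamma\ge\delta_P$ takes a value of degree $\gamma$.
The interpretation $M^*_P$ keeps the values of $M_{\delta_P}$ of degree less than
$\delta_P$ and replaces the others by $0$.

\begin{proposition}\label{same}
For every program $P$ and every $\alpha\in\aleph_1$ we have
$M_\alpha=\lfloor M_P\rfloor_{\alpha+1}$. Consequently $M^*_P=M_P$.
\end{proposition}
\begin{proof}
Lemma~\ref{gain} and (\ref{lex}) show that $T_P$ preserves each
$\sqsubseteq_\alpha$. Hence it preserves $=_\alpha$ and $=_{<\alpha}$ too.

Assume the claim for all $\gamma<\alpha$. Then the first side condition holds and
$I_0=\lfloor M_P\rfloor_\alpha$. So $I_0\sqsubseteq_\alpha K$ for every $K$ with
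$K=_{<\alpha}M_P$. This applies to $K=M_P$, and also to $K=T_P(I_0)$ because
$T_P(I_0)=_{<\alpha}T_P(M_P)=M_P$. Thus the second side condition holds.

The limit clause produces a least upper bound of a $\sqsubseteq_\alpha$-chain.
Induction on $\beta$ therefore gives
\[
I_\gamma\sqsubseteq_\alpha I_\beta\sqsubseteq_\alpha T_P(I_\beta)
\sqsubseteq_\alpha M_P\qquad(\gamma\le\beta\le\aleph_1).
\]
Along this chain each atom loses the value $\Fv_\alpha$ at most once and acquires
$\Tv_\alpha$ at most once. As $H_B$ is countable, some $\beta\in\aleph_1$ satisfies
$T_P(I_\beta)=_\alpha I_\beta$. Put $N:=\lceil I_\beta\rceil_{\alpha+1}$. Then
$T_P(N)=_\alpha T_P(I_\beta)=_\alpha I_\beta$, so $T_P(N)\le N$ by (\ref{round}).
Thus $N$ is a model with $M_P=_{<\alpha}N$, and (\ref{level}) gives
\[
M_P\sqsubseteq_\alpha N=_\alpha I_\beta\sqsubseteq_\alpha M_\alpha
\sqsubseteq_\alpha M_P .
\]
So $M_\alpha=_\alpha M_P$. By the limit clause, $M_\alpha$ takes no value in
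$W_{\alpha+1}$ other than $\Fv_{\alpha+1}$. Hence
$M_\alpha=\lfloor M_P\rfloor_{\alpha+1}$.

It follows that $\delta_P$ is the least ordinal above the degrees of all nonzero
values of $M_P$, which is countable because $H_B$ is. So $M_{\delta_P}$ differs from
$M_P$ only in having $\Fv_{\delta_P+1}$ in place of $0$, and $M_P^*=M_P$.\qed
\end{proof}

\section{Summary and Further Work}
We have proved that every formula-based program $P$ has the least infinite-valued
model $\lfp(\Gamma_P\circ\Gamma_P)$, that this model is the least fixed point of
$T_P$, and that it coincides with the interpretation constructed in \cite{Lue}. The
one substantial step is the Contraction Lemma, which is proved by rounding a fixed
point upwards. We have not revisited the results of \cite{Lue} on the size of
$\delta_P$ or on the collapse to three truth values.

Our argument uses the separation of positive from negative occurrences, and it does
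not reprove the abstract theorems of \cite{ER,Esik,CCR}, which apply to more general
operators and lattices. It would be interesting to know which of those operators
have a two-place form as in Lemma~\ref{gain}, and in particular whether the method
extends to higher-order programs with negation.

\end{document}
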